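# POINTWISE AND $L_p$ CONVERGENCE RATES FOR BERNSTEIN POLYNOMIAL PRIORS OF RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

Ghosal (2001) compared the Hellinger rate $n^{-1/3}$ of a Bernstein polynomial posterior with the pointwise rate $n^{-2/5}$ of the Bayesian bootstrap. We find the pointwise rate of the posterior itself. All rates are worst-case rates, up to powers of $\log n$, over a Hölder ball of densities bounded away from zero. The Dirichlet parameters are assumed bounded, and at least polynomially large in the reciprocal of the order. For smoothness two and an exponentially decaying prior on the order, the exact rate at an interior point and in the supremum norm is $n^{-2/7}$, and the rate $n^{-1/3}$ holds in $L_p$ if and only if $p\le3$. With uniform Dirichlet weights, no fixed prior on the order with infinite support does better. With Dirichlet process weights, the best rate at an interior point over all such priors is $n^{-1/3}$, and it is attained. We obtain the corresponding exponents for every smoothness $\beta>0$. Each lower bound holds at a single density along a subsequence of sample sizes.

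## 1. Introduction

For $k\ge1$, put $m=k-1$ and $p_j(x)=\binom mjx^j(1-x)^{m-j}$. The class $\mathscr B_k$ of Bernstein densities of order $k$ consists of the beta mixtures

$$f(x)=k\sum_{j=0}^m w_jp_j(x),\qquad 0\le x\le1,\tag{1.1}$$

where $w$ is a probability vector. These classes increase with $k$. In the prior of Petrone (1999), the order is drawn from a distribution $\rho$, and then $w$ is drawn from a Dirichlet distribution with parameters $\alpha_{j,k}$. We write $A_k=\sum_j\alpha_{j,k}$ and assume throughout that, for constants $M\ge1$ and $b\ge0$,

$$M^{-1}k^{-b}\le\alpha_{j,k}\le M.\tag{1.2}$$

Ghosal (2001) imposes the upper bound, and his Lemma A.1 uses a lower bound of this kind. He singles out two examples. One is the uniform choice $\alpha_{j,k}=1$. The other is the Bernstein–Dirichlet prior, whose weights are increments of a Dirichlet process. There $A_k$ is constant, and (1.2) holds if the base measure has a density bounded away from zero.

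For exponentially decaying $\rho$ and a positive density with bounded second derivative, Ghosal (2001) proved the Hellinger rate $n^{-1/3}(\log n)^{5/6}$ and conjectured that the power of $n$ is sharp. Walker, Lijoi and Prünster (2007) reduced the logarithmic factor under a lighter tail. Kruijer and van der Vaart (2008) obtained $n^{-\beta/(2\beta+2)}$, up to logarithms, for smoothness $\beta\le2$. They and Rousseau (2010) reached faster rates by changing the family of beta mixtures.

These results concern the Hellinger or $L_1$ distance. The benchmark in Ghosal's paper, however, is pointwise: it is the rate $n^{-2/5}$ of Vitale's (1975) estimator and of its Bayesian bootstrap. We know of no published pointwise rate for the posterior that could be set beside it.

We show that, for exponentially decaying $\rho$ and positive densities of smoothness $\beta>0$, the worst-case $L_p$ rate is $n^{-s_p}$ up to logarithms, where

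$$s_p=\min\left\{\frac{\beta}{2\beta+2},\ \frac{\beta+1/p}{2\beta+3}\right\},\qquad 1\le p\le\infty.\tag{1.3}$$

The rate at an interior point is $n^{-s_\infty}$. We also determine how much another fixed $\rho$ of infinite support can gain. For $\beta=2$, the rates at an interior point are as follows, up to logarithms.

| Weights | Exponential $\rho$ | Best fixed $\rho$ |
|---|---|---|
| $\alpha_{j,k}=1$ | $n^{-2/7}$ | $n^{-2/7}$ |
| $A_k$ bounded | $n^{-2/7}$ | $n^{-1/3}$ |

The exponent $2/7$ has a simple explanation. Fitting a spike of width $h$ and height $h^2$ gains about $nh^5$ in log likelihood, but requires an order near $h^{-2}$. The gain equals the prior penalty at $h=n^{-1/7}$. The harder task is to show that nothing worse can happen.

Arbel, Gayraud and Rousseau (2013) showed in the white noise model that a sieve prior can be suboptimal at a point. Our lower bounds use the prior mass method of Castillo (2008), with additional arguments when nothing is assumed about the tail of $\rho$. Upper bounds in strong norms, for other priors, are due to Giné and Nickl (2011), Castillo (2014), Scricciolo (2014) and Naulet (2022).

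Our upper bounds rest on modifying the mixing weights near one point. The closest argument we know is that of Han, Martínez León and Qian (2026), who use locally perturbed mixing distributions to bound the local Hellinger risk of maximum likelihood in Gaussian and Poisson mixtures. Like them, we must control the difference between localizing the weights and localizing the density. Here the truth lies outside the model, and the modification must also transport prior mass. Reducing the number of components by Carathéodory's theorem follows Ghosal and van der Vaart (2001).

Section 2 proves the lower bounds. Section 3 treats the posterior and the maximum likelihood estimate of a given order, and Section 4 deduces the matching upper bounds. Three lemmas are proved in the Appendix.

We write $\ell=\log n$ and take $n$ large. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. A quantity is *negligible* if its modulus is at most $e^{-c\ell^2}$, and $\eta$ denotes any such bound. Multiplication by a power of $n$ preserves negligibility. Put

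$$Bu=\sum_{j=0}^m u_jp_j,\qquad \Delta_k(x)=\sqrt{\frac{x(1-x)}k}+\frac1k,\qquad I_k(x)=\{y\in[0,1]:|y-x|\le\Delta_k(x)\}.$$

We omit $k$ when it is clear. For every real $k>0$,

$$|y-x|\le2\Delta_k(x)\quad\Longrightarrow\quad \tfrac14\le\Delta_k(y)/\Delta_k(x)\le4,\tag{1.4}$$

because $(\Delta_k(y)-\Delta_k(x))^2\le|y-x|/k\le2\Delta_k(x)\Delta_k(y)$.

Let $\|\cdot\|_I$ be the supremum norm on an interval $I$. Markov's inequality for a polynomial $P$ of degree at most $d$ states that

$$\|P'\|_I\le2d^2\|P\|_I/|I|.\tag{1.5}$$

In particular, $|P|\ge\|P\|_I/2$ on a subinterval of length $|I|/(4d^2)$.

## 2. Lower bounds for the posterior

Fix $\beta>0$ and $L>1$, and let $r$ be the largest integer strictly below $\beta$. Let $\mathscr H$ be the class of densities $f_0$ on $[0,1]$ such that

$$f_0\ge1/L,\qquad \max_{i\le r}\|f_0^{(i)}\|_\infty\le L,\qquad |f_0^{(r)}(x)-f_0^{(r)}(y)|\le L|x-y|^{\beta-r}.$$

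The data $X=(X_1,\dots,X_n)$ are i.i.d. from $f_0$. For a loss $d$, we say that the posterior has *exponent at least $s$* if, for some $C$,

$$\sup_{f_0\in\mathscr H}E_{f_0}\Pi\big(d(f,f_0)>n^{-s}\ell^C\mid X\big)\to0.$$

It has *exponent at most $s$* if, for some $C$ and some fixed $f_0\in\mathscr H$,

$$\limsup_{n\to\infty}E_{f_0}\Pi\big(d(f,f_0)>n^{-s}\ell^{-C}\mid X\big)=1.$$

The exponent at $x_0$ refers to the loss $|f(x_0)-f_0(x_0)|$. The posterior *concentrates* on a sequence of sets if their expected posterior probability tends to one.

**THEOREM 2.1.** *Assume (1.2), and let $\rho$ be a fixed distribution with infinite support. Let $0<x_0<1$ and $1\le p\le\infty$.*

*(i) If $\rho(k)\lesssim e^{-ck}$, or if all $\alpha_{j,k}=1$, then the exponent is at most $s_p$ in $L_p$ and at most $\beta/(2\beta+3)$ at $x_0$.*

*(ii) If $\sup_kA_k<\infty$, then the exponent at $x_0$ is at most $\beta/(2\beta+2)$.*

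**PROOF.** Let $\mathscr P$ be the set of nonuniform $C^\infty$ densities that satisfy the conditions defining $\mathscr H$ with some $L'<L$. Fix a polynomial $g\in\mathscr P$. Constants in this proof may depend on $g$ and $x_0$. By the formula for binomial factorial moments, a polynomial of fixed degree has, for large $m$, the representation

$$g=Bv,\qquad v_j=g(j/m)+O(1/m).\tag{2.1}$$

Hence $g\in\mathscr B_{k_0}$ for some $k_0$ with $\rho(k_0)>0$.

We first let the true density be $f_n=g+\varepsilon h^\beta\phi_h$, with one of two perturbations.

- The *spike* is $\phi_h(x)=\phi((x-x_0)/h)$, where $\phi$ is smooth and compactly supported, $\int\phi=0$, and $\phi=1$ on $[-1,1]$. We put $\tau=nh^{2\beta+1}$. We choose $nh^{2\beta+3}=\ell^{-12}$ in case (i), and $nh^{2\beta+2}=\ell^{-6}$ in case (ii).
- The *wave*, used only in case (i), is $\phi_h(x)=\cos(2\pi x/h)$ with $1/h$ an integer. We put $\tau=nh^{2\beta}$ and choose $nh^{2\beta+2}\asymp\ell^{-12}$.

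For a small fixed $\varepsilon>0$, we have $f_n\in\mathscr P$ for large $n$. In all cases $n^c\le\tau=o(n)$ and $n\|f_n-g\|_2^2\lesssim\tau$. By Lemma A.2, there is a constant $C_0$ such that, for all parameter sets $\mathscr A$ and all events $G$,

$$E_{f_n}[\Pi(\mathscr A\mid X)1_G]\le o(1)+e^{C_0\tau}\int_{\mathscr A}P_f^n(G)\,d\Pi.\tag{2.2}$$

In particular, sets of prior mass at most $e^{-(C_0+1)\tau}$ may be discarded.

*Step 1: cell probabilities.* Divide $[0,1]$ into $N\le n/\tau$ equal cells $Q$. We claim that the posterior concentrates on

$$\max_Q\Big|\int_Q(f-g)\Big|\le C\sqrt{\frac{\tau}{nN}}.\tag{2.3}$$

A binomial variable $Y$ satisfies $P(|\sqrt Y-\sqrt{EY}|\ge t)\le2e^{-t^2}$ [Okamoto (1958)]. Let $n_Q$ be the number of observations in $Q$, and let $G$ be the event that $|\sqrt{n_Q}-\sqrt{nP_{f_n}(Q)}|\le\sqrt\tau$ for all $Q$. Then $P_{f_n}^n(G)\to1$. If some cell satisfies

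$$\big|\sqrt{P_f(Q)}-\sqrt{P_{f_n}(Q)}\big|>\big(1+\sqrt{C_0+1}\big)\sqrt{\tau/n},$$

then $P_f^n(G)\le2e^{-(C_0+1)\tau}$, so (2.2) discards all such $f$. The others satisfy (2.3), because $P_{f_n}(Q)\le L/N$, $\tau/n\le1/N$ and $|\int_Q(f_n-g)|\le N^{-1/2}\|f_n-g\|_2$.

*Step 2: the order.* We show that the posterior concentrates on $k\le K$, where $K=\lceil C\tau\rceil$ in case (i) and $K=\lceil\tau\rceil^2$ in case (ii). If $\rho(k)\lesssim e^{-ck}$, this follows at once from (2.2).

Suppose that all $\alpha_{j,k}=1$. As $g$ is nonuniform, there are a fixed $N$, a cell $Q$ and $\delta>0$ with $\int_Qg\ge|Q|+2\delta$. By (2.3), the posterior concentrates on $P_f(Q)\ge|Q|+\delta$. Given $k$, represent $w$ by normalizing independent standard exponential variables $\xi_j$. The last event becomes

$$\sum_jd_j\xi_j\ge0,\qquad d_j=k\int_Qp_j-|Q|-\delta,$$

where $|d_j|\le1$ and $\sum_jd_j=-k\delta$. For $0\le t\le1/2$ we have $Ee^{td_j\xi_j}\le e^{td_j+t^2}$. Taking $t=\delta/2$ bounds the conditional prior probability of the event by $e^{-k\delta^2/4}$. Thus (2.2) discards $k>C\tau$, whatever $\rho$ may be.

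Suppose now that $A_k\le A$, and take $N=\lceil\tau\rceil$. In case (ii), $N\tau\lesssim nh^{2\beta}=o(n)$, so (2.3) applies and gives $\max_QP_f(Q)\lesssim1/N$. If $k>N^2$, each beta density $kp_j$ has variance at most $1/(4N^2)$. It therefore puts mass at least $3/4$ on three adjacent cells, which forces $\max_jw_j\le C_1/N$.

To bound the prior probability of this event, draw $t=\lfloor N/(2C_1)\rfloor$ labels independently from $w$. On the event, the labels are distinct with probability at least $2^{-t}$. Given only $k$, they follow a Pólya urn, in which draw $i+1$ is new with conditional probability at most $A/i$. Hence

$$\Pi\big(\max_jw_j\le C_1/N\mid k\big)\le\frac{2^tA^{t-1}}{(t-1)!}\le e^{-cN\log N}.$$

So (2.2) discards $k>N^2$. In every case we have arranged that $Kh^2\asymp\ell^{-12}$ and $K\le n^2$.

*Step 3: the perturbation is missed.* Let $f\in\mathscr B_K$. By Lemma A.1, on each $I_K(x)$ the function $f-g$ differs negligibly from a polynomial $P$ of degree $O(\ell^2)$.

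For the spike, take $I=I_K(x_0)$, whose length is of order $K^{-1/2}$. Use (2.3) with $N=\lceil\ell^5\sqrt K\rceil$. Then $Nh\asymp1/\ell$ and $N\tau=o(n)$, and all cell averages of $f-g$ are $O(h^\beta\ell^{-1/2})$. Comparing the maximum of $|P|$ with the average over a nearby cell inside $I$, we obtain from (1.5)

$$\|P\|_I\le Ch^\beta\ell^{-1/2}+C\ell^{-1}\|P\|_I.$$

Thus $\|f-g\|_I=o(h^\beta)$, and the posterior concentrates on

$$f_n-f\ge\varepsilon h^\beta/2\quad\text{on }[x_0-h,x_0+h].\tag{2.4}$$

The error is then at least a multiple of $h^\beta$ at $x_0$, and of $h^{\beta+1/p}$ in $L_p$.

For the wave, choose at least $c\sqrt K$ disjoint intervals $I_K(x)$ with $1/4\le x\le3/4$. Each contains at least $c\ell^6$ periods of the cosine, and $P$ changes sign in only $O(\ell^2)$ of them. On each remaining period, $\int|P-\varepsilon h^\beta\phi_h|\ge\varepsilon h^{\beta+1}/\pi$. Summing gives $\|f-f_n\|_p\ge\|f-f_n\|_1\gtrsim h^\beta$.

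*Step 4: a fixed density.* Let $d$ and $s$ be a loss and an exponent from the theorem, and put

$$\Psi_n(f_0)=E_{f_0}\Pi\big(d(f,f_0)>n^{-s}\ell^{-7}\mid X\big).$$

Step 3, with the appropriate perturbation, shows that each polynomial $g\in\mathscr P$ is a uniform limit of densities $f_n\in\mathscr P$ with $\Psi_n(f_n)\to1$.

The uniform closure $\overline{\mathscr P}$ is a complete metric space contained in $\mathscr H$. The polynomials in $\mathscr P$ are dense in it, by approximation in $C^{r+1}$. By Fatou's lemma, each $\Psi_n$ is lower semicontinuous. Hence the sets $\bigcup_{n\ge i}\{\Psi_n>1-1/i\}$, $i\ge1$, are open and dense in $\overline{\mathscr P}$. Baire's theorem provides an $f_0$ in all of them. $\square$

**REMARK 2.1.** Since (2.4) is one-sided, Step 4 also applies to the signed loss $f_0(x_0)-f(x_0)$. For each prior in Theorem 2.1 there is therefore an $f_0\in\mathscr H$ at which equal-tailed credible intervals for $f(x_0)$, of any fixed level, have coverage tending to zero along a subsequence.

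## 3. Local rates for a given order

Let $\hat f_k$ maximize the likelihood over $\mathscr B_k$. Put $\nu_n=\sum_i\delta_{X_i}-nP_{f_0}$, and let $\Omega_n$ be the event that

$$|\nu_n(Q)|\le\ell\sqrt{n|Q|}+\ell^2\quad\text{for all intervals }Q\subset[0,1].$$

Then $P_{f_0}^n(\Omega_n)\to1$ uniformly over $\mathscr H$. Indeed, Bernstein's inequality and a union bound give half this bound for intervals with endpoints in $n^{-1}\mathbb Z$, and every interval can be bracketed by two of these.

Define

$$\omega_k(x)=\frac1n\min\Big\{k,\ \frac{1+A_k}{\Delta_k(x)}\Big\}.$$

**THEOREM 3.1.** *Assume (1.2). There is a constant $C=C(\beta,L,M,b)$ such that the following holds on $\Omega_n$ for all large $n$, uniformly in $f_0\in\mathscr H$ and $k\le n^2$. For all $x\in[0,1]$,*

$$\min\{1,|\hat f_k(x)-f_0(x)|\}\le\ell^C\big\{\Delta_k(x)^\beta+(n\Delta_k(x))^{-1/2}\big\}.\tag{3.1}$$

*With probability at least $1-2\ell^{-2}$ under $\Pi(\cdot\mid X,k)$, simultaneously for all $x\in[0,1]$,*

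$$\min\{1,|f(x)-f_0(x)|\}\le\ell^C\big\{\Delta_k(x)^\beta+\omega_k(x)^{1/2}\big\}.\tag{3.2}$$

**PROOF.** As $\Delta_k\ge1/k$, both claims are trivial for $k<\ell^{30}$. Assume $k\ge\ell^{30}$. For nonnegative functions, put

$$\mathcal L(f)=\sum_i\log f(X_i)-n\int f.$$

Optimizing over scalar multiples shows that $\hat f_k$ maximizes $\mathcal L$ over the cone $\{Bu:u\ge0\}$. Differentiating in the direction of the constant function gives $\sum_i1/\hat f_k(X_i)\le n$, so $\hat f_k(X_i)\ge1/n$. Lemma A.3 therefore applies to $\hat f_k$. The left side of (A.3) cannot be positive, and (3.1) follows.

For the posterior, write $\alpha_j=\alpha_{j,k}$. Let $T$ be independent of $w$, with the gamma law of shape $n+A_k$ and rate $n$. A change of variables shows that $u=kTw$, for which $Bu=Tf$, has the law

$$\pi(du)\propto e^{\mathcal L(Bu)}\mu(du),\qquad \mu(du)=\prod_j\mu_j(du_j),\quad \mu_j(du_j)=u_j^{\alpha_j-1}du_j.$$

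With probability at least $1-\ell^{-2}$,

$$|T-1-A_k/n|\le\ell\sqrt{n+A_k}/n,\tag{3.3}$$

and then $T\ge1/2$ and $u\in[0,n^4]^k$.

Next, $E[1/f(X_i)\mid X,k]$ is the reciprocal of the posterior mean density based on the other observations, evaluated at $X_i$. That posterior is a mixture of Dirichlet laws with parameters at least $\alpha_j$ and total $A_k+n-1$. Its mean density is thus at least $\min_j\alpha_j/(A_k+n)\ge n^{-2b-3}$. Consequently $\min_if(X_i)\ge n^{-2b-5}$ with probability at least $1-1/n$. On these two events, $u$ satisfies the hypotheses of Lemma A.3.

Fix $x_0$, and take $\chi_j$ and $v^*$ from that lemma. For $v_j^*>0$, let the $\xi_j$ be independent and uniform on $[e^{-\ell^2},2e^{-\ell^2}]$. Let $\xi_j=0$ otherwise. Consider the image of $\mu$, restricted to $[0,n^4]^k$, under the random map

$$u_j'=(1-\chi_j)u_j+v_j^*+\xi_j.$$

This image is a product measure. If $v_j^*=0$, its $j$th factor is at most $(1-\chi_j)^{-\alpha_j}\mu_j$. If $v_j^*>0$, the factor is supported in $[e^{-\ell^2},2n^4]$ and has Lebesgue density at most $e^{\ell^2}n^{4\alpha_j}/\alpha_j$. By (1.2) it is then at most $e^{C\ell^2}\mu_j$. The whole image is therefore at most $e^H\mu$, where

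$$H=\ell^C+\sum_{j:\chi_j>0}\alpha_j\le\ell^{C'}n\Delta(x_0)\,\omega_k(x_0).$$

Let $\mathscr A$ be the set of $u$ that satisfy the hypotheses of Lemma A.3 and make the right side of (A.3) exceed $H+3\ell$. Then

$$\int_{\mathscr A}e^{\mathcal L(Bu)}\,d\mu\le e^{-H-3\ell}E_\xi\int_{\mathscr A}e^{\mathcal L(Bu')}\,\mu(du)\le n^{-3}\int e^{\mathcal L(Bu)}\,d\mu,$$

so $\pi(\mathscr A)\le n^{-3}$. Take a union over $x_0=0,1/k,\dots,1$. The intervals $I(x_0)$ cover $[0,1]$, and (1.4) yields (3.2) with $Tf$ in place of $f$.

It remains to remove $T$. We may assume that the right side of (3.2) is below one. Since $(1+A_k)/n\lesssim\omega_k(x)\le1$, (3.3) gives $|T-1|\lesssim\ell\,\omega_k(x)^{1/2}$. Finally, $|f-f_0|\le2|Tf-f_0|+2L|T-1|$. $\square$

**REMARK 3.1.** Let $\beta=2$, let $A_k$ be bounded, and fix $k\asymp n^{2/5}$, as Ghosal (2001) does for the Bayesian bootstrap. Then (3.2) gives the true posterior the rate $n^{-2/5}\ell^C$ at interior points. The loss in Theorem 2.1(ii) thus comes from learning the order.

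## 4. Matching upper bounds

We consider priors on the order that satisfy, for some $c_1,c_2>0$,

$$e^{-c_1k^\gamma}\lesssim\rho(k)\lesssim e^{-c_2k^\gamma}.\tag{4.1}$$

The case $\gamma=1$ is the condition in Theorem 2.3 of Ghosal (2001).

**THEOREM 4.1.** *Assume (1.2), and let $0<x_0<1$.*

*(i) If (4.1) holds with $\gamma=1$, then the exponent is exactly $s_p$ in $L_p[0,1]$ for every $1\le p\le\infty$, and exactly $\beta/(2\beta+3)$ at $x_0$.*

*(ii) If (4.1) holds with $\gamma=1/2$ and $\sup_kA_k<\infty$, then the exponent at $x_0$ is exactly $\beta/(2\beta+2)$.*

Neither prior depends on $\beta$. The main difficulty is that the posterior may choose a small order, for which (3.2) says little. We handle small orders by comparison with the maximum likelihood estimate of a larger order.

**PROOF.** By Theorem 2.1, only the upper bounds remain. All statements below are uniform over $\mathscr H$. Call an integer $K$ *admissible* if $n^{2/(2\beta+3)}\le K\le2n^{1/(\beta+1)}$. Since $1/K\le\Delta_K\le2/\sqrt K$, (3.1) gives, on $\Omega_n$,

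$$\|\hat f_K-f_0\|_\infty\le\ell^CK^{-\beta/2}\quad\text{for all admissible }K.\tag{4.2}$$

In both cases of the theorem, the quantity $\kappa$ in Lemma A.2 is $O(\ell^3k^\gamma)$.

*Step 1: large orders.* Apply (4.2) with sample size $n'=\lceil k^{\beta+1}\rceil$ to any one sample in $\Omega_{n'}$. For every large $k$, this produces a nonrandom $g\in\mathscr B_k$ with $\|g-f_0\|_\infty\le k^{-\beta/2}(\log k)^C$. Approximation of this order goes back to Lorentz (1963).

Use this $g$ in (A.2), with order $\lceil n^{1/(\beta+\gamma)}\rceil$ and $\tau=\ell^Cn^{\gamma/(\beta+\gamma)}$. By (4.1), the posterior concentrates on

$$k\le\ell^{C'}n^{1/(\beta+\gamma)}\le n^2.$$

We have $\omega_k\le k/n$ everywhere, and $\omega_k(x_0)\lesssim\sqrt k/n$ in case (ii). By (3.2), the posterior therefore concentrates on

$$\min\{1,|f(x)-f_0(x)|\}\le\ell^C\big\{\Delta_k(x)^\beta+n^{-\beta/(2\beta+2)}\big\},\tag{4.3}$$

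for all $x$ in case (i), and for $x=x_0$ in case (ii).

*Step 2: small orders.* Work on $\Omega_n$. Inequality (A.1) holds for every sample, so it may be applied to $g=\hat f_K$. It shows that, with posterior probability at least $1-O(1/n)$,

$$\sum_i\log(\hat f_K/f)(X_i)\le\ell^4K^\gamma\quad\text{for all admissible }K.$$

If $k\le K$, then $(f+\hat f_K)/2\in\mathscr B_K$ has likelihood at most that of $\hat f_K$. Hence

$$\sum_i\Big(\frac{f-\hat f_K}{f+\hat f_K}\Big)^2(X_i)\le\sum_i\log\frac{(f+\hat f_K)^2}{4f\hat f_K}(X_i)\le\ell^4K^\gamma.$$

On $\Omega_n$, an interval of length $t$ contains at least $nt/(2L)-C\ell^2$ observations. Also $\hat f_K\le2L$. So, if $k\le K$, $0<\lambda\le1$, and $|f-\hat f_K|\ge\lambda$ on a union $Q$ of at most $K^\gamma$ intervals, then

$$n\lambda^2|Q|\lesssim\ell^4K^\gamma.\tag{4.4}$$

The rest of the proof is deterministic, for an $f$ satisfying (4.3) and (4.4).

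*Step 3: the error at a point.* Put $h=n^{-1/(2\beta+1+2\gamma)}$ and $K=\lceil h^{-2}\rceil$. This $K$ is admissible. We claim that $|f(x)-f_0(x)|\le\ell^Ch^\beta$ at each $x$ for which (4.3) holds.

If $\Delta_k(x)\le2h$, the claim follows from (4.3). Otherwise $k\le K$, and $I_k(x)$ contains an interval of length $h$ that contains $x$. On this interval, Lemma A.1 and Taylor's theorem place $f-f_0$ within $O(h^\beta)$ of a polynomial of degree $O(\ell^2)$.

Suppose that $|f(x)-f_0(x)|\ge8\lambda$, where $\lambda=\ell^{C_1}h^\beta$ and $C_1$ is large. By (1.5), $|f-f_0|\ge2\lambda$ on an interval of length $ch/\ell^4$. By (4.2), $|f-\hat f_K|\ge\lambda$ there. Now (4.4) gives

$$\ell^{2C_1-4}nh^{2\beta+1}\lesssim\ell^4h^{-2\gamma}.$$

This is false for $C_1>4$, because $nh^{2\beta+1}=h^{-2\gamma}$. We have proved (ii), as well as the pointwise and supremum norm statements in (i).

*Step 4: finite $p$.* Let $\gamma=1$ and $p^*=2+2/\beta$. For admissible $K$ and a large $C_2$, put

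$$\lambda_K=\ell^{C_2}K^{-\beta/2},\qquad Q_K=\{|f-f_0|>2\lambda_K\}.$$

If $k>K$, then $Q_K$ is empty by (4.3). If $k\le K$, then (4.2) gives $Q_K\subset\{|f-\hat f_K|>\lambda_K\}$. The latter set is a union of at most $K$ intervals, since $f-\hat f_K$ has degree below $K$. So (4.4) yields $|Q_K|\le K^{1+\beta}/n$. In either case,

$$\lambda_K^{p^*}|Q_K|\le\ell^C/n.$$

The levels $2\lambda_K$ have bounded successive ratios. The smallest is of order $\ell^{C_2}n^{-1/p^*}$, and the largest exceeds $\|f-f_0\|_\infty$ by Step 3. Integrating over levels gives $\|f-f_0\|_{p^*}^{p^*}\le\ell^C/n$.

As $1/p^*=\beta/(2\beta+2)$, this settles $p\le p^*$. For $p>p^*$, the inequality $\|\cdot\|_p^p\le\|\cdot\|_{p^*}^{p^*}\|\cdot\|_\infty^{p-p^*}$ gives the exponent $(\beta+1/p)/(2\beta+3)$. $\square$

The powers of $\log n$ in our upper and lower bounds do not match, and we make no claim about their optimal values.

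## APPENDIX

Constants here do not depend on $k$, on the points of $[0,1]$, or on $f_0\in\mathscr H$.

**LEMMA A.1.** *For $x\in[0,1]$, $R\ge1$ and complex $z$ with $|z|\le R\Delta(x)$, we have $|Bu(x+z)|\le e^{4R^2}\|u\|_\infty$. If $\|u\|_\infty\le n^5$, then the Taylor polynomial of $Bu$ at $x$ of degree $\lceil24R^2+\ell^2\rceil$ has negligible error on this disc.*

**PROOF.** We have $|Bu(\zeta)|\le\|u\|_\infty(|\zeta|+|1-\zeta|)^m$. For $\zeta=x+z$, the inequality $|x+z|\le x+\operatorname{Re}z+|z|^2/(2x)$, its analogue for $1-x$, and the triangle inequality give

$$|\zeta|+|1-\zeta|\le1+\min\Big\{\frac{|z|^2}{2x(1-x)},\ 2|z|\Big\}.$$

If $kx(1-x)\ge1$, use the first term and $\Delta^2\le4x(1-x)/k$. Otherwise use the second and $\Delta\le2/k$. This proves the first claim. Cauchy's estimates on the disc of radius $2R\Delta(x)$ bound the error at degree $d$ by $n^5e^{16R^2}2^{-d}$. $\square$

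The next lemma is a version of the denominator bound of Ghosal, Ghosh and van der Vaart (2000).

**LEMMA A.2.** *Let $k\le n^2$ and $g\in\mathscr B_k$ with $g\ge1/(2L)$. Put $\kappa=\log(1/\rho(k))+\ell^3\sqrt k+\ell A_k$. For every sample,*

$$\int\prod_if(X_i)\,d\Pi\ge e^{-C\kappa}\prod_ig(X_i).\tag{A.1}$$

*If $g$ is nonrandom, $f_0\in\mathscr H$ and $\kappa+n\|g-f_0\|_2^2\lesssim\tau$, then there is a constant $C_0$ such that, for all parameter sets $\mathscr A$ and events $G$,*

$$E_{f_0}[\Pi(\mathscr A\mid X)1_G]\le O(1/\tau)+e^{C_0\tau}\int_{\mathscr A}P_f^n(G)\,d\Pi.\tag{A.2}$$

**PROOF.** By (1.4) and $\int_0^1\Delta^{-1}\le\pi\sqrt k$, the unit interval is covered by $O(\sqrt k)$ intervals $I(x)$. The Taylor polynomials of Lemma A.1 at their centers, with $R=1$, are determined by $O(\ell^2\sqrt k)$ linear functionals of the weights. By Carathéodory's theorem, some probability vector $w^*$ with $O(\ell^2\sqrt k)$ nonzero entries gives the same polynomials as $g$. Its density is at least $g-\eta\ge(1-1/n)g$.

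Write $w=\xi/\sum_j\xi_j$, with independent gamma variables $\xi_j$ of shape $\alpha_{j,k}$, and put $\theta=1/(2nk)$. If $w_j^*>0$, require $w_j^*+\theta\le\xi_j\le w_j^*+2\theta$. By (1.2), this has probability at least $n^{-C}$. If $w_j^*=0$, require $\xi_j\le\theta$. This has probability at least

$$e^{-\theta}\theta^{\alpha_{j,k}}/\Gamma(1+\alpha_{j,k})\ge e^{-\theta}(\theta/C)^{\alpha_{j,k}}.$$

Together the requirements imply $w\ge w^*/(1+1/n)$, and so $f\ge(1-2/n)g$. Multiplying the probabilities proves (A.1).

The mean and variance of $\sum_i\log(f_0/g)(X_i)$ are $O(n\|g-f_0\|_2^2)$. By Chebyshev's inequality and (A.1), $\int\prod_i(f/f_0)(X_i)\,d\Pi\ge e^{-C_0\tau}$ outside an event of probability $O(1/\tau)$. Bayes' formula and Fubini's theorem give (A.2). $\square$

The last lemma says that a large error near one point can be repaired by a local change of the coefficients. No preliminary consistency is assumed.

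**LEMMA A.3.** *Let $f_0\in\mathscr H$, $\ell^{30}\le k\le n^2$, $x_0\in[0,1]$ and $\Delta_0=\Delta(x_0)$. There are nonrandom numbers $\chi_j\in[0,1/2]$, at most $\ell^Ck\Delta_0$ of them nonzero, and a nonrandom $v^*\in[0,n^3]^k$ with at most $\ell^C$ nonzero entries, for which the following holds on $\Omega_n$.*

*Let $u\in[0,n^4]^k$ and $f=Bu$ satisfy $\min_if(X_i)\ge n^{-2b-6}$. Let $u_j'=(1-\chi_j)u_j+v_j^*+\xi_j$, where $0\le\xi_j\le2e^{-\ell^2}$. Then*

$$\mathcal L(Bu')-\mathcal L(f)\ge\ell^{-5}n\Delta_0\min\{1,\|f-f_0\|_{I(x_0)}^2\}-\ell^C\big(n\Delta_0^{2\beta+1}+1\big).\tag{A.3}$$

**PROOF.** *Step 1: construction.* Put $W=\Delta_{k/\ell^{20}}(x_0)\le\ell^{-5}$ and $V=\{x\in[0,1]:|x-x_0|\le W\}$. By (1.4),

$$\ell^{-20}W\lesssim\Delta(x)\lesssim\ell^{-10}W\quad\text{for }|x-x_0|\le2W.\tag{A.4}$$

Let $g=Bv$ be the Taylor polynomial of $f_0$ at $x_0$ of degree $r$. Within distance $2W$ of $x_0$ we have $|g-f_0|\lesssim W^\beta$, and so $g\asymp1$. By (2.1), $v$ is bounded, and $v_j>0$ when $j/m$ lies in this range. Define

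$$\chi(x)=\tfrac12\exp\Big\{-\frac{\ell^2(x-x_0)^2}{2W^2}\Big\},\qquad \mathcal J=\{j:|j/m-x_0|\le W/2\},\qquad \chi_j=\chi(j/m)1_{\mathcal J}(j).$$

Then $|\mathcal J|\le\ell^Ck\Delta_0$, and $\chi(j/m)$ is negligible for $j\notin\mathcal J$.

For a given $x$, let $J$ be binomial with parameters $m$ and $x$, so that $Bu(x)=Eu_J$. Put $Y=J-mx$ and $\sigma=k\Delta(x)\ge1$. Since $Ee^{tY}\le e^{mx(1-x)t^2}$ for real $|t|\le1$,

$$E|e^{zY}|\le e\quad\text{if }|\operatorname{Re}z|\le1/\sigma,\qquad P(|Y|>t\sigma)\le2e^{1-t}.\tag{A.5}$$

For $x\notin V$, the probability $P(J\in\mathcal J)$ is negligible. Indeed, stochastic monotonicity in $x$ reduces this to a tail probability at $x_0\pm W$, where (A.4) and (A.5) apply.

By Carathéodory's theorem, choose $v^*\ge0$ supported on at most $\ell^C$ points of $\mathcal J$, with the same sum as $(\chi_jv_j)$, so that $Bv^*$ and $B(\chi_jv_j)$ have the same Taylor polynomial at $x_0$. The degree is that of Lemma A.1 with $R=\ell^{20}$. The two functions differ negligibly on $V$, and both are negligible off $V$. Put

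$$D(x)=E[\chi(J/m)(u_J-v_J)],\qquad \tilde f=f-D1_V.$$

It follows that $\|Bu'-\tilde f\|_\infty\le\eta$.

*Step 2: localizing the coefficients nearly localizes the function.* For $x\in V$, write

$$U=f-g,\qquad S(x)=\|U\|_{I(x)},\qquad D=\chi\,(U+\delta).$$

We claim that

$$|\delta|\le C\ell^{-4}\min\{S,f+g\}+\eta\quad\text{on }V.\tag{A.6}$$

With $Z$ a standard normal variable,

$$\frac{\chi(J/m)}{\chi(x)}=E_Ze^{zY},\qquad z=\frac{\ell}{mW}\Big\{-\frac{\ell(x-x_0)}W+iZ\Big\}.$$

Hence $U(x)+\delta(x)=E_ZF(z)$, where $F(z)=E[e^{zY}(u_J-v_J)]$. By (A.4), $\sigma|\operatorname{Re}z|\lesssim\ell^{-8}$. So (A.5) shows that the event $|Z|>\ell$ contributes negligibly.

If $|Z|\le\ell$, then $\sigma|z|\lesssim\ell^{-8}$. Exponential tilting of the binomial law gives

$$F(z)=Ee^{zY}\cdot U(x_z),\qquad x_z=\frac{xe^z}{1-x+xe^z}.$$

By (A.5) and Schwarz's lemma, $Ee^{zY}=1+O(\ell^{-8})$. Also $|x_z-x|\lesssim x(1-x)|z|\lesssim\ell^{-8}\Delta(x)$. Let $P$ be the Taylor polynomial of $U$ at $x$ given by Lemma A.1 with $R=1$. Its degree is $d=O(\ell^2)$. Iterating (1.5) gives

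$$|P(x_z)-P(x)|\le\|P\|_{I(x)}\big(e^{2d^2|x_z-x|/|I(x)|}-1\big)\le C\ell^{-4}S(x)+\eta.$$

Thus $|\delta|\le C\ell^{-4}S+\eta$.

For the other bound, note that on $|Y|\le\ell^2\sigma$ we have $\chi(J/m)/\chi(x)=1+O(\ell^{-6})$ and $|u_J-v_J|\le u_J+C$. This event contributes $O(\ell^{-6}(f+g))$ to $\delta$. Its complement contributes negligibly, by (A.5), the Cauchy–Schwarz inequality and $\chi(J/m)/\chi(x)\le e^{Y\operatorname{Re}z}$. This proves (A.6).

*Step 3: a local measure of error.* Put

$$\mathcal E=\int_V\frac{\chi U^2}{f+g}.$$

Let $x\in V$. Unless $S(x)$ is negligible, Lemma A.1 and (1.5) give $|U|\ge S(x)/4$ on a subinterval of $I(x)$ of length $c\ell^{-4}\Delta(x)$. On $I(x)$ we have $f+g\lesssim1+S(x)$ and $\chi\asymp\chi(x)$. Moreover, $\chi$ is negligible off $V$. Therefore

$$\chi(x)\min\{S(x),S(x)^2\}\lesssim\frac{\ell^4}{\Delta(x)}\int_{I(x)\cap V}\frac{\chi U^2}{f+g}+\eta.\tag{A.7}$$

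By (1.4), $\int\Delta(x)^{-1}1\{y\in I(x)\}\,dx\lesssim1$ for every $y$. Also $\min\{S,f+g\}^2/(f+g)\lesssim\min\{S,S^2\}$. Integrating (A.7) over $V$ and using (A.6), we obtain

$$\int_V\frac{\chi\delta^2}{f+g}\lesssim\ell^{-4}\mathcal E+\eta.\tag{A.8}$$

*Step 4: the gain in likelihood.* On $V$, put $q=(f+g-\delta)/2$. By (A.6), $(f+g)/4\le q\le f+g$. Thus

$$\tilde f=(1-2\chi)f+2\chi q\ge f/4\quad\text{on }V.$$

The lower bound on the values $f(X_i)$ now gives $\mathcal L(Bu')\ge\mathcal L(\tilde f)-\eta$.

Let $\psi=-D/q=2\chi(1-f/q)$ on $V$, and $\psi=0$ elsewhere. By concavity, $\log(\tilde f/f)\ge2\chi\log(q/f)\ge\psi$ on $V$. Hence

$$\mathcal L(\tilde f)-\mathcal L(f)\ge n\int_V\psi\,(f_0-q)+\int\psi\,d\nu_n.\tag{A.9}$$

In the first term,

$$\psi\,(f_0-q)=\frac\chi q\Big\{\frac{U^2-\delta^2}2-(U+\delta)(f_0-g)\Big\}\ge\frac\chi q\Big\{\frac{U^2}4-\delta^2-2(f_0-g)^2\Big\}.$$

By (A.8), the first term of (A.9) is at least $n\mathcal E/5-CnW^{2\beta+1}-\eta$.

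For the second term, (A.6) gives $|\psi|\lesssim\chi\min\{S,1\}+\eta$. By (A.7) and (A.4),

$$\|\psi\|_\infty\lesssim\min\big\{1,\ \ell^{12}\sqrt{\mathcal E/W}\big\}+\eta.$$

The functions $D$ and $q=f-D/(2\chi)$ extend to entire functions. By Lemma A.1, they are bounded by $\exp(\ell^C)$ on the disc of radius $2W$ about $x_0$. Their Taylor polynomials of degree $\ell^{C'}$ therefore have negligible error on $V$. Since $q\gtrsim1$, the function $\psi$ differs negligibly on $V$ from a rational function with no poles in $V$ and $O(\ell^{C'})$ monotone pieces.

The level sets of a monotone piece are intervals. Integrating over levels and using the definition of $\Omega_n$, we get

$$\Big|\int\psi\,d\nu_n\Big|\le\ell^C\|\psi\|_\infty\big(\sqrt{nW}+1\big)+\eta\le\ell^{C'}\big(\sqrt{n\mathcal E}+1\big)\le\frac{n\mathcal E}{10}+\ell^{C''}.$$

Thus

$$\mathcal L(Bu')-\mathcal L(f)\ge n\mathcal E/10-\ell^C\big(n\Delta_0^{2\beta+1}+1\big).$$

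Finally, (A.7) at $x=x_0$ gives $\mathcal E\ge c\ell^{-4}\Delta_0\min\{1,S(x_0)^2\}-\eta$. Since $\|g-f_0\|_{I(x_0)}\lesssim\Delta_0^\beta$, (A.3) follows. $\square$
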